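# Zeroth-Order Multilevel Hybrid Gradient Descent: Optimal Query Complexity for Every Noise Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a smooth nonconvex function on $\mathbb R^d$ from evaluations of its stochastic samples. The zeroth-order (ZO) hybrid gradient descent method of Sharma et al. reaches gradient norm $\epsilon$ with $O(d\sigma^2L\Delta\epsilon^{-4})$ queries, where $\sigma^2$ is the gradient variance, $L$ the smoothness constant and $\Delta$ the initial gap. The product $d\epsilon^{-4}$ is now known to be necessary for worst-case noise. We determine the complexity for every noise spectrum. Suppose the eigenvalues of the gradient covariance are at most $\lambda_1\ge\dots\ge\lambda_d$, with unknown eigenvectors that may change from point to point. Then the optimal number of queries has order
$$\frac{L\Delta}{\epsilon^2}\Big[d+d\sum_i\min\Big\{1,\frac{\lambda_i}{\epsilon^2}\Big\}+\frac1{\epsilon^2}\Big(\sum_i\sqrt{\lambda_i}\Big)^2\Big].$$
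A new hybrid estimator attains this order in every dimension. The matching lower bound holds for all randomized algorithms once $d$ exceeds an arbitrarily small fixed power of $L\Delta/\epsilon^2$, times a logarithm. The cost is never worse than the earlier one and can be smaller by a factor of order $d$. No method that fixes its queries to a sample in advance can obtain this gain. We also improve the query complexity of variance-reduced ZO methods under mean-squared smoothness.

## I. Introduction

Zeroth-order (ZO) methods are used when a loss can be evaluated but not differentiated, as in black-box attacks on neural networks or simulation-based design. They estimate gradients by finite differences and feed the estimates to a first-order method. This usually multiplies the first-order cost by the dimension $d$. For convex problems, such rates were obtained in [2], [3], and [3] proved them optimal for two-point feedback.

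For nonconvex problems, ZO-SGD [4] uses random directions and ZO-SCD [5] uses random coordinates. Sharma et al. [1] combined the two in ZO hybrid gradient descent (ZO-HGD), where a random estimate guides the choice of coordinates. With $T$ iterations of $O(q)$ queries each, their main theorem [1, Theorem IV.3] bounds the expected squared gradient norm by $O(\sqrt{(1+d/q)\sigma^2L\Delta/T})$. This is the value for uniform coordinate probabilities, and other probabilities only increase their bound. The resulting query cost is $O(d\sigma^2L\Delta\epsilon^{-4})$. Under mean-squared smoothness, recursive variance reduction lowers the leading order to $d\epsilon^{-3}$ [6], [7].

First-order lower bounds were proved in [8], [9]. The joint ZO bound $\Omega(d\epsilon^{-4})$ was recently established on Euclidean balls [10] and on the whole space by Xia and Yuan [11], even with arbitrary reuse of samples. A better guarantee must therefore depend on more than the total size of the noise.

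Earlier work reduces the factor $d$ through sparsity [12], small Hessian trace [13], [14], or a fixed subspace containing the subgradients [15]. We assume none of these and use only the eigenvalues of the noise covariance. Low-rank structure has also been used to compress batches of gradients [16], [17], but those methods have access to the gradients themselves.

### A. Our Contributions

- We propose a multilevel hybrid gradient estimator (MHGE), in which random probes select the *samples* whose gradients are computed coordinate-wise. Descent with MHGE (ZO-MHGD) attains the cost in the abstract. It needs only second moments of the noise, and its only noise parameter is a bound on $\sum_i\sqrt{\lambda_i}$.
- We prove a matching lower bound for every spectrum. We also show that methods which visit each sample once, including ZO-HGD, need order $d\sigma^2L\Delta\epsilon^{-4}$ queries for every spectrum.
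- Under mean-squared smoothness, we improve the leading term of [6], [7] by a factor of up to $\sqrt d$. The new bound is optimal in terms of $\sum_i\sqrt{\lambda_i}$.

Several ingredients are borrowed. Using a random estimate as a probe for coordinate-wise estimation is the idea of [1]. We also use Gaussian sketching [18], barrier-based selection [19], [20] in a randomized form as in [21], and multilevel telescoping [22]. For a known covariance, $(\sum_i\sqrt{\lambda_i})^2$ is the classical value of Neyman allocation [23]. Our lower bound follows the architecture of [11]: a chain [8] whose links are gated by estimation tasks, nested to a fixed depth. Its Bernoulli noise and smooth progress indicators come from [9]. The new parts there are the tasks adapted to each spectrum and a chain that preserves all eigenvalue bounds.

Section II gives the model and Section III constructs the estimator. Section IV contains the main results, Section V treats mean-squared smoothness, and Section VI concludes. Proofs are in the appendices.

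## II. Preliminaries

We consider
$$\min_{x\in\mathbb R^d} f(x)=\mathbb E_\xi F(x;\xi).\tag{1}$$
The samples $\xi_1,\xi_2,\dots$ are i.i.d. and hidden. A query $(x,j)$ returns $F(x;\xi_j)$. The *function query cost* (FQC) is the expected number of queries. An algorithm has *accuracy* $\epsilon$ on a class if its output satisfies $\mathbb E\|\nabla f(\bar x)\|^2\le\epsilon^2$ on every instance. The letters $c,C$ denote positive absolute constants, and Appendix A collects the notation.

An algorithm is *single-visit* if it works in rounds, each of which names an unused sample and a finite list of points before receiving the values. With fresh independent batches, the methods of [1] and [4]–[7] are single-visit. Our method returns to a sample after seeing some of its values.

**Assumption 1 (Smooth objective).** $\nabla f$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$.

**Assumption 2 (Smooth samples).** $\mathbb E\nabla F(x;\xi)=\nabla f(x)$, and $\nabla F(\cdot;\xi)$ is $L_\xi$-Lipschitz with $\mathbb EL_\xi^2\le L_{\rm s}^2$ for a known finite $L_{\rm s}$.

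**Assumption 3 (Noise bound).** The covariance $\Sigma(x)$ of $\nabla F(x;\xi)$ satisfies $\operatorname{tr}\big(\Sigma(x)^{1/2}\big)\le S$ for all $x$.

The proofs in [1] use $L_\xi\le L$. Here $L_{\rm s}$ may be arbitrarily large, and it affects only the smoothing parameter.

Let $\lambda_1(x)\ge\dots\ge\lambda_d(x)$ be the eigenvalues of $\Sigma(x)$. Put $\kappa_x(\tau)=\sum_i\min\{1,\lambda_i(x)/\tau^2\}$, and let $\kappa(\tau)$ be an upper bound on $\sup_x\kappa_x(\tau)$. With $\sigma^2$ a bound on $\operatorname{tr}\Sigma(x)$, define
$$Q(\gamma)=d\big(1+\kappa(\gamma)\big)+\frac{S^2}{\gamma^2},\qquad Q_1(\gamma)=d\Big(1+\frac{\sigma^2}{\gamma^2}\Big),\qquad T_\epsilon=\frac{L\Delta}{\epsilon^2}.\tag{2}$$
We use these quantities in three situations.

- **Only $\sigma$ is given.** Take $S=\sqrt d\,\sigma$ and $\kappa(\tau)=\sigma^2/\tau^2$, so that $Q\le2Q_1$. This covers the coordinate-wise variance assumption of [1].
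- **Only $S$ is given.** Take $\kappa(\tau)=S/\tau$.
- **The noise has profile $\lambda$.** This means $\lambda_i(x)\le\lambda_i$ for all $i,x$, where $\lambda_1\ge\dots\ge\lambda_d\ge0$. Take $\sigma^2=\sum\lambda_i$, $S=\sum\sqrt{\lambda_i}$ and $\kappa(\tau)=\sum\min\{1,\lambda_i/\tau^2\}$. Again $Q\le2Q_1$.

Fix $x$, a smoothing parameter $\mu>0$ and a batch of $n$ samples. Let $G\in\mathbb R^{d\times n}$ have columns $\nabla F(x;\xi_j)$.

**Random probes.** A probe draws $\omega\sim\mathcal N(0,I_d)$, sets $t=\mu/\|\omega\|^2$, and returns the row with entries $[F(x+t\omega;\xi_j)-F(x;\xi_j)]/t$. It costs $2n$ queries. Its $j$th entry differs from $(\omega^\top G)_j$ by at most $\mu L_{\xi_j}/2$.

**CGE.** The coordinate-wise gradient estimator $\hat\nabla_{\rm CGE}F(x;\xi)$ takes central differences of radius $\mu/\sqrt d$ along all coordinates. It costs $2d$ queries and has error at most $\mu L_\xi/2$ in norm. We write $\tilde G$ for the matrix of CGEs of the batch.

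A probe thus reads one combination of the rows of $G$, and a CGE reads one column. *How few rows and columns suffice to estimate the mean of the columns?*

## III. Multilevel Hybrid Gradient Estimator

**Proposed MHGE.** Let $n_l=2^ld$ for $0\le l\le J$, and draw a fresh batch $\mathcal B_J$ of size $n_J$. For $l=J,\dots,1$, perform two steps.

1. Compute an approximation $\hat G_l$ of the gradient matrix $G_l$ of $\mathcal B_l$.
2. Pair consecutive samples and keep one from each pair by a fair coin. The kept samples form $\mathcal B_{l-1}$. Let $s_l$ equal $-1$ on kept samples and $+1$ on the others.

Finally, compute $\hat G_0$ and an integer $\hat r_0$ from $\mathcal B_0$, and draw independent uniform column indices $j_1,\dots,j_{\hat r_0}$. The estimator is
$$\hat g=\frac1{\hat r_0}\sum_{i=1}^{\hat r_0}(\tilde G_0-\hat G_0)e_{j_i}+\frac1d\hat G_0\mathbf 1+\sum_{l=1}^J\frac1{n_l}\hat G_ls_l.\tag{3}$$
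It remains to specify the approximations.

**Design of sample selection probabilities.** Let $V\in\mathbb R^{n\times k}$ have orthonormal columns and rows $v_j^\top$. Start from $w=0\in\mathbb R^n$. For $i=1,\dots,4k$, compute
$$N=\big(V^\top\operatorname{diag}(w)V+(3k-i)I\big)^{-1},\qquad c_j=\frac{v_j^\top N^2v_j}{\operatorname{tr}N-1/3}-v_j^\top Nv_j,\tag{4}$$
draw $j$ with probability proportional to $\max\{c_j,0\}$, and add $1/c_j$ to $w_j$. Return $W=\operatorname{diag}(w)/k$.

**Proposition III.1.** *The procedure is well defined. The matrix $W$ has at most $4k$ nonzero entries, $V^\top WV\succeq I$ always holds, and $\mathbb EW\preceq8I$.*

*Proof.* See Appendix B-A.

**Design of the approximations.** Probes locate a row space that nearly contains the rows of $G$. A few columns then determine the coefficients.

> **Algorithm 1: Approximation of a batch of $n$ samples with tolerance $\tau$**
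>
> 1. For $r=8,16,32,\dots$:
>    - Add probes to a matrix $Y$ until it has $r$ rows. Let $P_r$ be the orthogonal projector onto its row space.
>    - Form $Y_r'$ from $r$ new probes. If $\|Y_r'(I-P_r)\|_F^2\le r^2n\tau^2$, set $\hat r=r$ and leave the loop.
> 2. Let $V$ be an orthonormal basis of the row space of $Y$, and draw $W$ by (4).
> 3. Compute the CGEs of the samples with $W_{jj}>0$.
> 4. Return $\hat r$ and $\hat G=\tilde GWV(V^\top WV)^{-1}V^\top$, with $\hat G=0$ if $Y=0$.

**Proposition III.2.** *Under Assumptions 2 and 3, let the batch be i.i.d. and let $\mu L_{\rm s}\le\tau$. Algorithm 1 makes at most $8(n+d)\hat r$ queries, and*
$$\mathbb E\hat r\le C(1+\kappa_x(\tau)),\qquad \mathbb E\|G-\hat G\|_F^2\le Cn\tau^2(1+\kappa_x(\tau)),\qquad \mathbb E\frac{\|G-\hat G\|_F^2}{\hat r}\le Cn\tau^2.$$

*Proof.* See Appendix B-B.

**Design of the tolerances.** Errors on large batches are averaged over many columns, so these batches can be approximated coarsely. Given a target $\gamma>0$, let $J\ge0$ be the least integer with $n_J\ge S^2/\gamma^2$. Compute $(\hat G_l,\hat r_l)$ by Algorithm 1 with
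$$\tau_0=\gamma,\qquad \tau_l=\frac{n_l\gamma^2}S\quad(l\ge1),\qquad \mu\le\frac{\min_l\tau_l}{L_{\rm s}}.\tag{5}$$

**Proposition III.3.** *Under Assumptions 2 and 3, MHGE satisfies*
$$\mathbb E\hat g=\hat\nabla_{\rm CGE}f(x),\qquad \mathbb E\|\hat g-\nabla f(x)\|^2\le C\gamma^2.$$
*Its expected number of queries is at most $C[d(1+\kappa_x(\gamma))+S^2/\gamma^2]\le CQ(\gamma)$.*

*Proof.* See Appendix B-C.

## IV. ZO Multilevel Hybrid Gradient Descent

> **Algorithm 2: ZO-MHGD**
>
> 1. Input $T,\eta,\gamma,S,\mu$, and set $x_0=0$.
> 2. For $t=0,\dots,T-1$, compute $\hat g_t$ at $x_t$ by (3) and (5), and set $x_{t+1}=x_t-\eta\hat g_t$.
> 3. Output a uniformly random $\bar x_T\in\{x_0,\dots,x_{T-1}\}$.

**Technical challenges.** The noisy directions may change at every iteration, so they cannot be learned once and reused. With only second moments, they may also arise from rare samples that a small pilot batch misses. MHGE therefore learns the directions from the same batch that it averages. The coins in (3) are tossed afterwards, which keeps the errors of different levels uncorrelated.

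**Convergence analysis.**

**Theorem IV.1.** *Suppose Assumptions 1–3 hold. For any $T\ge1$ and $\gamma>0$, take $\eta=\min\{1/L,\sqrt{\Delta/(LT\gamma^2)}\}$, and let $\mu$ satisfy (5) and $\mu^2\le\Delta/(LT)$. Each iteration makes $O(Q(\gamma))$ queries in expectation, and*
$$\mathbb E\|\nabla f(\bar x_T)\|^2\le C\Big(\frac{L\Delta}T+\gamma\sqrt{\frac{L\Delta}T}\Big).$$
*In particular, ZO-MHGD attains accuracy $\epsilon$ with FQC $O\big((1+T_\epsilon)Q(\epsilon)\big)$.*

*Proof.* See Appendix C.

The next theorem shows that this cost is optimal and that returning to samples is necessary.

**Theorem IV.2.** *There are absolute constants $c,C>0$ with the following property. Let $\lambda$ be any profile and $H\ge1$ an integer, and suppose*
$$T_\epsilon\ge C^H,\qquad d\ge CH\,T_\epsilon^{1/H}\ln\big(T_\epsilon Q_1(\epsilon)\big).\tag{6}$$
*Consider the instances with profile $\lambda$ that satisfy Assumptions 1 and 2, for a sufficiently large finite $L_{\rm s}$.*

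1. *Every randomized algorithm with accuracy $\epsilon$ has worst-case FQC at least $c^HT_\epsilon Q(\epsilon)$.*
2. *Every single-visit algorithm with accuracy $\epsilon$ has worst-case FQC at least $c^HT_\epsilon Q_1(\epsilon)$.*

*Proof.* See Appendix D.

**Corollary IV.3.** *Fix $H$, and suppose (6) holds with $\sigma=S>0$. Under Assumptions 1–3, with $L_{\rm s}$ sufficiently large, the optimal FQC is*
$$\Theta\Big(L\Delta\Big(\frac d{\epsilon^2}+\frac{dS}{\epsilon^3}+\frac{S^2}{\epsilon^4}\Big)\Big).$$

*Proof.* See Appendix D-D.

**Table I.** Query costs for $T_\epsilon\ge1$, with $Q=Q(\epsilon)\le2Q_1$ and $Q_1=Q_1(\epsilon)$. The lower bounds hold for every profile under (6) with fixed $H$.

| Method | Additional assumption | FQC |
|---|---|---|
| ZO-SGD [4], ZO-HGD [1] | none | $O(T_\epsilon Q_1)$ |
| **Any single-visit method** | none | $\Omega(T_\epsilon Q_1)$ |
| **ZO-MHGD** | none | $O(T_\epsilon Q)$ |
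| **Any method** | none | $\Omega(T_\epsilon Q)$ |
| ZO-SPIDER [6], [7] | Assumption 4 | $O(Q_1+\sqrt{dQ_1}\,\bar L\Delta/\epsilon^2)$ |
| **Recursive ZO-MHGD** | Assumption 4 | $O(Q+\sqrt{dQ}\,\bar L\Delta/\epsilon^2)$ |

**Dependence on the spectrum.** Let $\epsilon\le\sigma$.

*Regime 1: noise of rank $k$.* Here $Q\le d(1+k)+k\sigma^2/\epsilon^2$, so $k$ replaces $d$ in the $\epsilon^{-4}$ term. For example, let $k=L=\Delta=\sigma=1$ and $d\asymp\epsilon^{-2}$. Condition (6) holds with $H=2$ for small $\epsilon$. The optimal cost is $\Theta(\epsilon^{-4})$, whereas every single-visit method needs $\Omega(\epsilon^{-6})$.

*Regime 2: $\lambda_i\propto i^{-a}$ with fixed $a>2$.* Here $Q=O\big(d(\sigma/\epsilon)^{2/a}+\sigma^2/\epsilon^2\big)$. The $\epsilon^{-4}$ term is dimension-free although the noise has full rank.

*Regime 3: equal eigenvalues.* Here $Q\asymp Q_1$. We recover the cost of [1], and no gain is possible.

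## V. ZO-MHGD under Mean-Squared Smoothness

**Assumption 4.** $\mathbb E\|\nabla F(x;\xi)-\nabla F(y;\xi)\|^2\le\bar L^2\|x-y\|^2$ for all $x,y$.

We use MHGE to restart the recursion of [6], [7]. Let $m=\lceil\sqrt{Q(\epsilon)/d}\,\rceil$. If $m$ divides $t$, let $v_t$ be MHGE at $x_t$. Otherwise draw a fresh batch $\mathcal B$ of size $m$ and set
$$v_t=v_{t-1}+\frac1m\sum_{\xi\in\mathcal B}\big[\hat\nabla_{\rm CGE}F(x_t;\xi)-\hat\nabla_{\rm CGE}F(x_{t-1};\xi)\big].$$
Update $x_{t+1}=x_t-v_t/(3\bar L)$ and output a uniformly random iterate.

**Theorem V.1.** *Consider the instances with $f(0)-\inf f\le\Delta$ that satisfy Assumptions 2–4, and write $Q=Q(\epsilon)$.*

1. *With suitable $T,\gamma,\mu$, this method attains accuracy $\epsilon$ with FQC $O(Q+\sqrt{dQ}\,\bar L\Delta/\epsilon^2)$.*
2. *Suppose only $S>0$ is given, so that $Q=d+dS/\epsilon+S^2/\epsilon^2$. Suppose (6) holds with $\sigma=S$ and $L=\bar L\sqrt{d/Q}$, and $L_{\rm s}$ is sufficiently large. Then the bound in part 1 is optimal up to a factor $C^H$.*

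*Proof.* See Appendix E.

## VI. Conclusion

Under condition (6) with fixed $H$, we have determined the query complexity of smooth nonconvex stochastic ZO optimization for every noise spectrum, up to constant factors. For single-visit methods it depends on the noise only through its total variance. Methods that return to samples can save a factor of up to $d$.

Our lower bounds do not cover fixed $d$ as $\epsilon\to0$. Under mean-squared smoothness, we have proved optimality in terms of $S$ but not for each profile. We count exact function evaluations and have not optimized arithmetic or memory costs.

## Appendix A. Mathematical Notations

| Symbol | Meaning |
|---|---|
| $\sigma^2$, $S$ | Bounds on the traces of $\Sigma(x)$ and $\Sigma(x)^{1/2}$ |
| $\kappa_x(\tau)$, $\kappa(\tau)$ | Effective rank of the noise at scale $\tau$, and a uniform bound on it |
| $Q$, $Q_1$, $T_\epsilon$ | Cost parameters in (2) |
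| $G$, $\tilde G$, $\hat G$ | Exact, coordinate-wise and approximated gradient matrices |
| $\lambda_i(X)$ | The $i$th largest eigenvalue of $X\succeq0$, taken as zero beyond its dimension |
| $X^\dagger$, $(a)_+$ | Pseudoinverse and positive part |

Unmarked matrix norms are operator norms. We use the following standard facts.

- **(F1)** A standard Gaussian $r\times k$ matrix $\Omega$ with $r\ge k+2$ satisfies $\mathbb E\|\Omega^\dagger\|_F^2=k/(r-k-1)$. A standard Gaussian $m\times m$ matrix has expected norm at most $2\sqrt m$ [18, Section 10].
- **(F2)** If $v$ is uniform on the unit sphere of $\mathbb R^b$ and $e$ is a unit vector, then $\Pr(\langle v,e\rangle\ge t)\le\exp(-bt^2/2)$ for $0\le t<1$ [24, Lemma 2.2].
- **(F3)** For $X\succeq0$, we have $\lambda_i(MXM^\top)\le\|M\|^2\lambda_i(X)$ and $\lambda_{i+1}(X+aa^\top)\le\lambda_i(X)$.

## Appendix B. Multilevel Hybrid Gradient Estimator

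### A. Proof of Proposition III.1

Before step $i$, let $X=V^\top\operatorname{diag}(w)V+(3k-i+1)I$. We claim that $X\succ0$ and $\operatorname{tr}X^{-1}=1/3$. This holds initially.

Given the claim, the eigenvalues $a_s$ of $X$ are at least $3$. Hence $N=(X-I)^{-1}\succ0$ and $\operatorname{tr}N\le1/2$. Moreover,
$$0<\operatorname{tr}N-\frac13=\sum_s\frac1{a_s(a_s-1)}\le\operatorname{tr}N^2.$$
Since $\sum_jv_jv_j^\top=I$, we get $\sum_jc_j\ge1-\frac12=\frac12$. The draw is therefore well defined, and each $w_j$ increases by at most $2$ in conditional expectation.

The next matrix is $X'=N^{-1}+v_jv_j^\top/c_j\succ0$. The Sherman–Morrison formula gives
$$\operatorname{tr}(X')^{-1}=\operatorname{tr}N-\frac{v_j^\top N^2v_j}{c_j+v_j^\top Nv_j}=\frac13,$$
which proves the claim. After $4k$ steps, $V^\top\operatorname{diag}(w)V\succ kI$ and $\mathbb Ew_j\le8k$. ∎

### B. Proof of Proposition III.2

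The algorithm uses at most $3\hat r$ probes and $4\hat r$ CGEs, which gives the query count.

Write $\kappa=\kappa_x(\tau)$ and $\mathcal E^2=\mu^2\sum_jL_{\xi_j}^2$, so that $\mathbb E\mathcal E^2\le n\tau^2$. Each probe has error at most $\mathcal E$ in norm, and $\|\tilde G-G\|_F\le\mathcal E$. For the analysis, draw the probes for all $r$ in advance. The residual $R_r=\|G(I-P_r)\|_F^2$ is nonincreasing in $r$.

*Step 1: a sufficient rank.* Let $U$ be an orthonormal basis of the span of $\nabla f(x)$ and the eigenvectors with $\lambda_i(x)>\tau^2$. It has $k\le1+\kappa$ columns. If $U_\perp$ is an orthonormal basis of the complement, then $\mathbb E\|U_\perp^\top G\|_F^2\le n\tau^2\kappa$.

Let $r_*$ be the first value in the loop with $r_*\ge2k+2$. Then $r_*\le8(1+\kappa)$. At this value, $Y=\Omega G+E$ with $\Omega$ standard Gaussian and $\|E\|_F^2\le r_*\mathcal E^2$. Set $X=U(\Omega U)^\dagger$, or $X=0$ if $k=0$. Then
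$$G-XY=U_\perp U_\perp^\top G-X(\Omega U_\perp)U_\perp^\top G-XE.$$
The samples, $\Omega U$ and $\Omega U_\perp$ are independent, and $\mathbb E\|X\|_F^2\le1$ by (F1). The three terms therefore have expected squared Frobenius norms at most $n\tau^2\kappa$, $n\tau^2\kappa$ and $r_*n\tau^2$. The rows of $XY$ lie in the row space of $Y$, so
$$\mathbb ER_{r_*}\le\mathbb E\|G-XY\|_F^2\le30n\tau^2(1+\kappa).\tag{S1}$$

*Step 2: the stopping rule.* Let $\Omega_r'$ contain the directions of $Y_r'$, and put
$$Z_r=\frac{\|\Omega_r'G(I-P_r)\|_F^2}{rR_r},$$
with $Z_r=1$ if $R_r=0$. Condition on the samples and on all rows of $Y$. If $R_r>0$, then $Z_r$ is a convex combination of variables with law $\chi_r^2/r$. The inequality $(z-2)_+\le(z-1)^2/4$ gives $\mathbb E(Z_r-2)_+\le1/(2r)$. Jensen's inequality, the $\chi^2$ density and Chernoff's bound give
$$\mathbb E(Z_r^{-1}-2)_+\le\mathbb E(r/\chi_r^2-2)_+\le\frac r{r-2}\Pr(\chi_{r-2}^2\le r/2)\le Ce^{-cr}.$$
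Summing over $r=8,16,\dots$, we see that
$$a=\sum_rr(Z_r^{-1}-2)_+,\qquad b=2+\sum_r(Z_r-2)_+$$
have conditional means at most $C$.

Let $t_r=\|Y_r'(I-P_r)\|_F^2/r$. Then $|\sqrt{t_r}-\sqrt{Z_rR_r}|\le\mathcal E$, and the loop stops when $t_r\le rn\tau^2$. If it fails to stop at some $r\ge r_*$, then $rn\tau^2<2bR_{r_*}+2\mathcal E^2$. Thus
$$\hat r\le r_*+\frac{4(bR_{r_*}+\mathcal E^2)}{n\tau^2},$$
and (S1) gives the bound on $\mathbb E\hat r$.

At $r=\hat r$ we have $Z_rR_r\le2rn\tau^2+2\mathcal E^2$. Using $r/Z_r\le2r+a$ and $1/Z_r\le2+a$, we obtain
$$R_{\hat r}\le4n\tau^2\hat r+\big[2n\tau^2a+2\mathcal E^2(2+a)\big].\tag{S2}$$
The bracket has mean at most $Cn\tau^2$.

*Step 3: the selected columns.* Put $P=VV^\top$ and $\Pi=WV(V^\top WV)^{-1}V^\top$, both zero if $Y=0$. Since $P\Pi=P$,
$$G-\hat G=G(I-P)-(\tilde G-GP)\Pi.$$
Proposition III.1 gives $\|W^{1/2}V(V^\top WV)^{-1}\|\le1$, and hence
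$$\mathbb E_W\|(\tilde G-GP)\Pi\|_F^2\le\mathbb E_W\|(\tilde G-GP)W^{1/2}\|_F^2\le16(R_{\hat r}+\mathcal E^2).$$
Therefore $\mathbb E_W\|G-\hat G\|_F^2\le34(R_{\hat r}+\mathcal E^2)$. Both error bounds follow from (S2), the second after division by $\hat r\ge1$. ∎

### C. Proof of Proposition III.3

The coins are independent of the samples, so each $\mathcal B_l$ is an i.i.d. batch and Proposition III.2 applies.

Each $\hat G_ls_l$ has mean zero. Averaging over the indices $j_i$ turns the first two terms of (3) into $\tilde G_0\mathbf 1/d$. This proves the formula for $\mathbb E\hat g$.

Let $D_0$ be the sum of those two terms minus $\tilde G_0\mathbf 1/d$, and let $D_l=(\hat G_l-G_l)s_l/n_l$ for $l\ge1$. Since $G_ls_l/n_l=G_l\mathbf 1/n_l-G_{l-1}\mathbf 1/n_{l-1}$,
$$\hat g-\nabla f(x)=\Big(\frac{G_J\mathbf 1}{n_J}-\nabla f(x)\Big)+\frac{(\tilde G_0-G_0)\mathbf 1}d+D_0+\sum_{l=1}^JD_l.$$
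The first term has second moment $\operatorname{tr}\Sigma(x)/n_J\le S^2/n_J\le\gamma^2$. The second has second moment at most $\mu^2L_{\rm s}^2\le\gamma^2$. By the last bound in Proposition III.2,
$$\mathbb E\|D_0\|^2\le\mathbb E\frac{\|\tilde G_0-\hat G_0\|_F^2}{d\,\hat r_0}\le C\gamma^2.$$

Suppose $J\ge1$. The tolerances $\tau_1,\dots,\tau_J$ double at each level, and $\tau_J<2S$. Summing geometric series gives
$$\sum_{l=1}^J\tau_l(1+\kappa_x(\tau_l))=\sum_{l=1}^J\tau_l+\sum_i\sum_{l=1}^J\min\Big\{\tau_l,\frac{\lambda_i(x)}{\tau_l}\Big\}\le4S+4\sum_i\sqrt{\lambda_i(x)}\le8S.\tag{S3}$$
The terms $D_J,\dots,D_1$ are martingale differences, and different pairs use independent coins. Hence
$$\mathbb E\Big\|\sum_{l=1}^JD_l\Big\|^2\le\sum_{l=1}^J\frac{2\,\mathbb E\|\hat G_l-G_l\|_F^2}{n_l^2}\le\frac{C\gamma^2}S\sum_{l=1}^J\tau_l(1+\kappa_x(\tau_l))\le C\gamma^2.$$

Level $0$, including its $\hat r_0$ additional CGEs, costs at most $Cd(1+\kappa_x(\gamma))$ in expectation. The other levels cost at most $C\sum_{l\ge1}n_l(1+\kappa_x(\tau_l))$. As $n_l=S\tau_l/\gamma^2$, (S3) bounds this by $CS^2/\gamma^2$. ∎

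## Appendix C. Nonconvex Case: Proof of Theorem IV.1

Let $g_t=\nabla f(x_t)$ and $\tilde g_t=\hat\nabla_{\rm CGE}f(x_t)$, so that $\|g_t-\tilde g_t\|\le L\mu$. Smoothness, Proposition III.3 and $\eta\le1/L$ give
$$\begin{aligned}\mathbb E[f(x_{t+1})\mid x_t]&\le f(x_t)-\eta\langle g_t,\tilde g_t\rangle+\tfrac{L\eta^2}2\big(\|\tilde g_t\|^2+C\gamma^2\big)\\&\le f(x_t)-\tfrac\eta2\|g_t\|^2+\tfrac\eta2L^2\mu^2+CL\eta^2\gamma^2.\end{aligned}$$
Summing over $t$,
$$\mathbb E\|\nabla f(\bar x_T)\|^2\le\frac{2\Delta}{\eta T}+L^2\mu^2+CL\eta\gamma^2.$$
Substituting $\eta$ and $\mu$ proves the rate. For the FQC, take $\gamma=\epsilon$ and $T=\lceil C'T_\epsilon\rceil$ with a large absolute constant $C'$. ∎

## Appendix D. Lower Bounds

### A. Locks

Fix a smooth nondecreasing function $h$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a smooth function $\phi$, define pointwise
$$[\phi]=|\phi|+\|\nabla\phi\|+\|\nabla^2\phi\|.$$
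Then $[\phi\psi]\le2[\phi][\psi]$. Fix $\nu_1\ge\dots\ge\nu_d\ge0$, put $\nu_i=0$ for $i>d$, and let $\varsigma^2=1+\sum_i\nu_i$.

A *lock* on $\mathbb R^D$ consists of a fixed matrix $0\preceq A\preceq I$, a fixed sample distribution, and smooth functions $U(y;\xi)$, $B(y;\xi)$ determined by a random secret. Bars denote means over $\xi$. An algorithm queries values of $U$, and it *opens* the lock if some query $(y,j)$ has $B(y;\xi_j)\ne0$.

The lock has parameters $(\delta,\rho,n)$ if the following hold, with (P1)–(P3) required for every secret and every $y$.

- **(P1)** $[\bar U]\le1$, $[\bar B]\le C_0$, $\mathbb E_\xi[U]^2\le\varsigma^2$ and $\mathbb E_\xi[B]^2\le C_0^2\varsigma^2$. The squares are inside the expectations.
- **(P2)** If $\|Ay+\nabla\bar U(y)-a\nabla\bar B(y)\|\le\delta$ for some $a\ge0$, then $\bar B(y)=1$.
- **(P3)** The covariance of the *jet* $(U,\nabla U,B,\nabla B)(y;\xi)$ has $i$th eigenvalue at most $\rho^2\nu_i$ for every $i$.
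- **(P4)** Every algorithm making at most $n$ queries opens the lock with probability at most $1/8$.

A *single-visit lock* requires (P4) only for single-visit algorithms. The absolute constant $C_0$ is chosen to bound $[\phi_0]$ and $[B^+]$, defined below in terms of $h$.

### B. Basic locks

**Lemma D.1.** *Let $\Theta\succ0$ be diagonal with trace $1$. Let $u\sim\mathcal N(0,\Theta)$ and $Z_j\sim\mathcal N(0,N_0\Theta^2)$ be independent. An algorithm adaptively observes at most $N_0/4$ values $\langle a,u+Z_j\rangle$ and then names a point $y$. Then*
$$\Pr(\|y-u\|\le1/2)\le\exp\big(-1/(8\|\Theta\|)\big).$$

*Proof.* Condition on the algorithm's randomness. Discard measurements that are linear combinations of earlier ones with the same $j$, and let the rows of $A_j$ be the remaining vectors used with $j$. Each choice is determined by earlier answers, so the likelihood equals that of the corresponding fixed design. The posterior of $u$ is therefore Gaussian, with covariance
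$$X=(\Theta^{-1}+\mathcal I)^{-1},\qquad \mathcal I=\sum_jA_j^\top(N_0A_j\Theta^2A_j^\top)^{-1}A_j.$$
The matrix $N_0\Theta\mathcal I\Theta$ is a sum of orthogonal projectors of total rank at most $N_0/4$. Since $\Theta\succeq X\succeq\Theta-\Theta\mathcal I\Theta$, we have $\operatorname{tr}X\ge3/4$.

Take $s=1/(2\|\Theta\|)$ and use $\ln(1+t)\ge t\ln2$ on $[0,1]$. Under the posterior,
$$\mathbb Ee^{-s\|y-u\|^2}\le\det(I+2sX)^{-1/2}\le e^{-s(\ln2)\operatorname{tr}X}\le e^{-s/2}.$$
Markov's inequality bounds the required probability by $e^{-s/4}$. ∎

**Lemma D.2.** *Let $d\ge2$ and $m=\lfloor d/2\rfloor$. There are absolute constants $0<\delta_0\le1\le\rho_0$ and locks of dimension at most $m$, with parameters $(\delta_0,\rho_0,n)$, of each of the following kinds:*

- *(a) a lock with $n\ge c(\sum_i\sqrt{\nu_i})^2$;*
- *(b) a lock with $n\ge cd(1+\sum_i\min\{1,\nu_i\})$;*
- *(c) a single-visit lock with $n\ge cd(1+\sum_i\nu_i)$.*

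*Proof.* Define
$$\varrho(y)=\frac y{\|y\|}\int_0^{\|y\|}(1-h(s-3))\,ds,\qquad \phi_0(y)=1-h\Big(\frac{16\|y\|^2-1}3\Big).$$
The map $\varrho$ is the identity for $\|y\|\le3$. Its norm is at most $4$, its Jacobian has norm at most $1$, and its second derivative is bounded by an absolute constant. The function $\phi_0$ equals $1$ for $\|y\|\le1/4$ and $0$ for $\|y\|\ge1/2$.

Locks (a) and (b) have the form
$$A=c_1I,\qquad U=-c_1\langle u+Z,\varrho(y)\rangle,\qquad B=\frac\iota p\,\phi_0(y-u).$$
Here $u$ is secret, and the sample determines $Z$ and an independent $\iota\sim\mathrm{Bernoulli}(p)$. We will ensure that
$$\|u\|\le2,\qquad\|\bar Z\|\le\tfrac18,\qquad\mathbb E_\xi\|Z\|^2\le\varsigma^2,\qquad 1/p\le\varsigma^2.$$
Then (P1) holds for a small absolute constant $c_1$.

The vector in (P2), divided by $c_1$, is
$$y-\varrho'(y)^\top(u+\bar Z)+a'(y-u),$$
where $a'\ge0$ vanishes unless $\|y-u\|<1/2$. If $\|y\|>3$, its norm is at least $7/8$. Otherwise it equals $(1+a')(y-u)-\bar Z$, so norm at most $1/8$ forces $\|y-u\|\le1/4$. Thus (P2) holds with $\delta_0=c_1/8$.

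Below we use $r^2e^{-r/8}\le35$ for $r\ge0$. We also use that conditioning the secret on an event of probability at least $1/2$ at most doubles the opening probability.

*(a)* Take $p=1/(1+\nu_1)$ and $s=\sum_{i=1}^m\sqrt{\nu_{i+1}}$. The answers do not depend on the Bernoulli variables.

If $s\le\sqrt{\nu_1}$, take $u=Z=0$ and $n=1/(8p)$. A union bound gives (P4).

Otherwise let $\Theta=\operatorname{diag}(\sqrt{\nu_{i+1}}/s)_{i\le m}$, with zero coordinates deleted, and let $N_0=s^2$. Draw $u\sim\mathcal N(0,\Theta)$ conditioned on $\|u\|\le2$, an event of probability at least $3/4$. Each sample carries an independent $Z\sim\mathcal N(0,N_0\Theta^2)$. Put $r=s/\sqrt{\nu_1}\le1/\|\Theta\|$ and $n=2^{-10}s^2$. Applying Lemma D.1 to each query bounds the opening probability by
$$2np\,e^{-r/8}\le2^{-9}r^2e^{-r/8}<1/8.$$

In both cases $n\ge c(\sqrt{\nu_1}+s)^2$, and $\sqrt{\nu_1}+s\ge\frac12\sum_i\sqrt{\nu_i}$. The contribution of $Z$ to the jet covariance has $i$th eigenvalue at most $C\nu_{i+1}$. The contribution of $\iota$ has rank at most one and norm at most $C_0^2\nu_1$. Now (F3) gives (P3).

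*(b)* Take $p=1$ and $k'=\sum_{i\le m}\min\{1,\nu_i\}$. If $k'\ge1$, put $k=k'$ and $\pi_j=\min\{1,\nu_j\}/k$ for $j\le m$. Otherwise put $k=1$ and $\pi=(1,0,\dots,0)$. In both cases $k\le m$ and $\pi_j\le1/k$.

The secret is $(u,Z_1,\dots,Z_m)$, drawn as in Lemma D.1 with $\Theta=I/m$ and $N_0=2^{-9}km$. Let $\mathbf Z$ have columns $Z_j$. We condition the secret on
$$\|u\|\le2,\qquad\Big\|\sum_j\pi_jZ_j\Big\|\le\frac18,\qquad\|\mathbf Z\|\le\sqrt k.$$
By Markov's inequality and (F1), these fail with probabilities at most $1/4$, $1/8$ and $1/8$.

A sample is an index $\xi\sim\pi$, and $Z=Z_\xi$. Then $\|Z\|^2\le k\le\varsigma^2$. If $k'<1$, the covariance of $Z$ is zero. Otherwise it is dominated by $\mathbf Z\operatorname{diag}(\pi)\mathbf Z^\top$, whose $i$th eigenvalue is at most $k\pi_i\le\nu_i$. This proves (P3).

Let $n=N_0/4$. Even if the indices are revealed, Lemma D.1 bounds the opening probability by
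$$2ne^{-m/8}\le2^{-10}m^2e^{-m/8}<1/16.\tag{S4}$$
Finally, $m\ge d/3$ and $k\ge\frac14(1+\sum_i\min\{1,\nu_i\})$.

*(c)* If $\nu_1\le1$, use (b). Otherwise take lock (b) for the sequence $\nu_i'=\nu_{i+1}/\nu_1$, with query parameter $n'$. Multiply both $U$ and $B$ by $\iota/p$, where $\iota$ is a new Bernoulli component of the sample and $p=1/\nu_1$.

The means are unchanged, and $(1+\sum\nu_i')/p\le\varsigma^2$, so (P1) and (P2) persist. The new jet covariance is $1/p$ times the old one, plus a matrix of rank at most one and norm at most $(1+C_0)^2\nu_1$. Hence (F3) gives (P3).

Put $n=n'/(16p)\ge cd\sum_i\nu_i$. A single-visit algorithm fixes the number of queries to a sample independently of that sample's $\iota$. Among $n$ queries, it therefore spends on average at most $n'/16$ on samples with $\iota=1$. It spends more than $n'$ on them with probability at most $1/16$. All other queries return zero, cannot open the lock, and can be simulated without the old lock. Together with (S4), this proves (P4). ∎

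### C. Chaining locks

**Lemma D.3.** *There is an absolute constant $c_2\in(0,1]$ with the following property. Suppose a lock on $\mathbb R^D$ has parameters $(\delta,\rho,n)$ with $\delta\le1$. Let $K\ge16$ be a multiple of $4$, and let $b\ge\max\{2,6\ln(4K^2n)\}$ be an integer. Then there is a lock on $\mathbb R^{D+Kb}$ with parameters*
$$\big(c_2\delta/\sqrt K,\ \rho/\sqrt K,\ Kn/4\big),$$
*whose function $B$ does not depend on the sample. The same holds for single-visit locks.*

*Proof.* Take independent copies $(U_t,B_t)$, $1\le t\le K$, of the lock. They share the variable $y$ and use independent components $\xi^t$ of the sample. Add to the secret independent uniform unit vectors $v_t\in\mathbb R^b$.

Write $h_i(z)=h(10z-i)$. For $w=(w_1,\dots,w_K)\in(\mathbb R^b)^K$, set $z_0=1$ and
$$z_t=\frac1{1+\|w_t-v_t\|^2},\qquad q_t=\sum_{s\ge t}h_6(z_s)^2,\qquad\Lambda_t=100\,h_8(z_{t-1})\,z_t,$$
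$$\chi_t=h_7(z_{t-1})\big(1-h(2q_t-1)\big),\qquad\Gamma_t=\Lambda_t\big(1-h(2q_t)\big).$$
For a small constant $\alpha>0$, define
$$\Phi(w,y;\xi)=-\sum_t\Lambda_t+\sum_t\Big(\alpha\chi_tU_t(y;\xi^t)+\Gamma_t\big(1-B_t(y;\xi^t)\big)\Big).\tag{S5}$$
The last term cancels the next link $\Lambda_t$ until copy $t$ is opened. With $(w,y)=\sqrt K\,x$ and a large constant $C_1$, the new lock is
$$A^+=\frac{\operatorname{diag}(I,\alpha A)}{C_1},\qquad U^+(x;\xi)=\frac{\Phi(w,y;\xi)}{C_1K},\qquad B^+(x)=h\Big(\frac2K\sum_{t=1}^Kh_8(z_t)-1\Big).$$

*At most one copy is active.* Given $w$, let $t\le K+1$ be the largest index with $z_{t-1}>0.7$. For $s>t$ we have $z_{s-1}\le0.7$, and for $s<t$ we have $q_s\ge1$. Thus $[\chi_s]=[\Gamma_s]=0$ at $w$ for all $s\ne t$. If $t=K+1$, no copy is active, and the terms indexed by $t$ below are absent.

*Properties (P1) and (P3).* We have $[z_s]\le C$. The Hessian of $q_t$ is block diagonal with bounded blocks, and $\|\nabla q_t\|^2\le Cq_t$. The functions $\chi_t,\Gamma_t$ and their derivatives vanish where $q_t\ge1$. Hence $[\chi_t],[\Gamma_t]\le C_2$ for an absolute constant $C_2\ge1$. Set $\alpha=1/(2C_2)$.

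Both $\sum_s\Lambda_s$ and $\sum_sh_8(z_s)$ have value $O(K)$ and gradient norm $O(\sqrt K)$. Their Hessians are block tridiagonal with bounded blocks, so they have norm $O(1)$. After rescaling, $[B^+]$ is bounded by an absolute constant, and
$$[U^+]\le\frac C{C_1}\big(1+[U_t]+[B_t]\big).\tag{S6}$$
The same inequality holds for the means. The new jet is an affine function of the jet of the active copy, with linear part of norm at most $C/(C_1\sqrt K)$. A large absolute $C_1$ now gives (P1), and (F3) gives (P3).

*Property (P2).* Put $c_2=\alpha/C_1$. The hypothesis of (P2) says that, for some $a'\ge0$, the function
$$\tfrac12\|w\|^2+\tfrac\alpha2y^\top Ay+\bar\Phi-a'B^+$$
has gradient of norm at most $\alpha\delta\le1/2$ in the variables $(w,y)$.

Suppose $[\Gamma_t]\ne0$. Then $z_{t-1}>0.8$ and $q_t<1/2$, so $\chi_t=1$. The $y$-gradient is then $\alpha\big(Ay+\nabla\bar U_t-(\Gamma_t/\alpha)\nabla\bar B_t\big)$, and (P2) for copy $t$ gives $\bar B_t=1$. In every case, therefore, $\Gamma_t(1-\bar B_t)$ has zero $w$-gradient.

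The term $\alpha\chi_t\bar U_t$ has $w$-gradient of norm at most $1/2$. The remaining part of the $w$-gradient thus has norm at most $1$. Since $\sum_s\Lambda_s$ and $B^+$ are nondecreasing in each $z_s$, its $s$th block is
$$w_s-a_s\nabla z_s=v_s+(1+2a_sz_s^2)(w_s-v_s),\qquad a_s\ge100\,h_8(z_{s-1}).$$
Hence $(1+2a_sz_s^2)\|w_s-v_s\|\le2$, and in particular $z_s\ge1/5$. If $z_{s-1}\ge0.9$, it follows that $\|w_s-v_s\|\le2/9$ and $z_s>0.9$. Induction from $z_0=1$ gives $B^+=1$.

*Property (P4).* Let $\Phi^{(t)}$ be (S5) with $z_t,\dots,z_K$ replaced by $0$. It involves only $v_1,\dots,v_{t-1}$, the first $t-1$ copies, and the value of $U_t$. Call a point *$t$-safe* if $z_s\le0.6$ for all $s\ge t$. At such a point $q_t=0$, so
$$\Phi=\Phi^{(t)}-\Lambda_tB_t.\tag{S7}$$
If also $t\le K/2$, then $B^+=0$.

Consider an algorithm with at most $Kn/4$ queries, and run it in an auxiliary game with stages $t=1,\dots,K/2$. In stage $t$, queries are answered by the right side of (S7). The stage ends with the first query that opens copy $t$. The game stops when stage $K/2$ ends.

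The game agrees with the true run until a query in some stage $t$ is not $t$-safe. The true run can therefore open the new lock only if the game has such an unsafe query or completes all $K/2$ stages.

The event that the $i$th query lies in stage $t$, and the query on that event, do not depend on $v_t,\dots,v_K$. The inequality $z_s>0.6$ implies $w_s\ne0$ and $\langle w_s/\|w_s\|,v_s\rangle>1/\sqrt3$. By (F2), an unsafe query occurs with probability at most
$$(Kn/4)\,K\,e^{-b/6}\le1/16.$$

Call a stage *short* if it is reached and ends within $n$ queries. Condition on the algorithm's randomness, all the $v_s$, and the secrets and sample components of copies $1,\dots,t-1$. This determines the earlier stages. Until stage $t$ ends, its answers are values of $\Phi^{(t)}$, so it is the run of an algorithm querying $U_t$. That algorithm is single-visit if the original one is, since a list in progress at the start of the stage was named before any value of $U_t$ was seen. Stage $t$ is thus short with conditional probability at most $1/8$.

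Completing $K/2$ stages within $Kn/4$ queries requires at least $K/4$ short stages. A union bound over the sets of such stages gives probability at most $2^{K/2}8^{-K/4}\le1/16$. This proves (P4). ∎

### D. Proofs of Theorem IV.2 and Corollary IV.3

Set $\theta=c_2^{2H}\delta_0^2/(4\rho_0^2)\in[c^H,1]$ and $\nu_i=\theta\lambda_i/\epsilon^2$. For part 1, the better of locks (a) and (b) has query parameter $n_0\ge c\theta Q(\epsilon)$. For part 2, lock (c) has $n_0\ge c\theta Q_1(\epsilon)$. By decreasing $n_0$ if necessary, we may assume $n_0\le Q_1(\epsilon)$.

Let $K$ be the largest multiple of $4$ with $K^H\le c_2^{2H}\delta_0^2T_\epsilon/16$. By (6), $K\ge16$ and $c^HT_\epsilon\le K^H\le T_\epsilon$. Apply Lemma D.3 $H$ times with $b=\lceil6\ln(4T_\epsilon^3Q_1(\epsilon))\rceil$. By (6), the resulting dimension is at most $\lfloor d/2\rfloor+HKb\le d$. The parameters are
$$\delta=c_2^H\delta_0K^{-H/2},\qquad\rho=\rho_0K^{-H/2},\qquad n=(K/4)^Hn_0.$$

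Put $\beta=2\epsilon/\delta$ and $\Psi(y;\xi)=\frac12y^\top Ay+U(y;\xi)$. Ignoring unused coordinates, define
$$F(x;\xi)=\frac{2\beta^2}L\,\Psi\Big(\frac{Lx}{2\beta};\xi\Big).\tag{S8}$$
This instance belongs to the class for every secret.

- By (P1), $f$ is $L$-smooth and its initial gap is at most $4\beta^2/L\le\Delta$.
- By (P3), $\lambda_i(x)\le\beta^2\rho^2\nu_i=\lambda_i$.
- For the basic locks, $\sup_y([U]+[B])$ has a second moment bounded uniformly in the secret. This persists under chaining, by (S6) and a sum over the $K$ copies. So Assumption 2 holds with one finite $L_{\rm s}$.

Suppose an algorithm has accuracy $\epsilon$ and FQC at most $N$ on the class. By Markov's inequality, with probability at least $1/2$ it makes at most $4N$ queries and outputs a point with $\|\nabla f\|\le2\epsilon=\beta\delta$. By (P2), $B=1$ at the corresponding rescaled point, so one more query there, with a fresh sample, opens the lock.

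Queries to $F$ and to $U$ are equivalent because $A$ is fixed. Truncating the algorithm and applying (P4) gives $4N+1>n$. Condition (6) ensures $n\ge2$, so $N\ge n/8$. This proves both parts of Theorem IV.2. ∎

For the corollary, write $Q_S=d+dS/\epsilon+S^2/\epsilon^2$. The upper bound is Theorem IV.1 with $\kappa(\tau)=S/\tau$. For the lower bound, use the profile with $k=\min\{d,\lceil S/\epsilon\rceil\}$ eigenvalues equal to $S^2/k^2$ and the rest zero.

If $1\le S/\epsilon\le d$, this profile has $\kappa(\epsilon)\ge S/(2\epsilon)$. Otherwise $dS/\epsilon\le d+S^2/\epsilon^2$. Its total variance is $\sigma^2=S^2/k$. In all cases,
$$Q(\epsilon)\ge\frac{Q_S}2,\qquad 1+\frac{\sigma^2}{\epsilon^2}\le\frac{Q_S}d,\qquad\sigma\le S.\tag{S9}$$
Theorem IV.2 completes the proof. ∎

## Appendix E. Mean-Squared Smooth Case: Proof of Theorem V.1

*Upper bound.* Let $g_t=\nabla f(x_t)$, and let $t_0\le t$ be the latest multiple of $m$. The error $v_t-g_t$ is the sum of three terms:

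- the MHGE error at time $t_0$, with second moment at most $C\gamma^2$;
- the accumulated finite-difference errors, with second moment at most $m^2\mu^2L_{\rm s}^2$;
- a martingale, whose second moment is at most $\frac1{9m}\sum_{s=t_0}^{t-1}\mathbb E\|v_s\|^2$ by Assumption 4.

Summing over $t<T$ gives
$$\sum_t\mathbb E\|v_t-g_t\|^2\le3T(C\gamma^2+m^2\mu^2L_{\rm s}^2)+\frac13\sum_t\mathbb E\|v_t\|^2.$$
By Jensen's inequality $f$ is $\bar L$-smooth, so
$$f(x_{t+1})\le f(x_t)-\frac1{6\bar L}\Big(\|g_t\|^2+\frac23\|v_t\|^2-\|v_t-g_t\|^2\Big).$$
Combining the two inequalities,
$$\frac1T\sum_t\mathbb E\|g_t\|^2\le\frac{6\bar L\Delta}T+3(C\gamma^2+m^2\mu^2L_{\rm s}^2).$$
This is at most $\epsilon^2$ for $T=\lceil12\bar L\Delta/\epsilon^2\rceil$, $\gamma=c\epsilon$, and any $\mu\le c\epsilon/(mL_{\rm s})$ that satisfies (5).

Since $\kappa_x(c\epsilon)\le c^{-2}\kappa_x(\epsilon)$, each restart costs $O(Q)$ in expectation. The FQC is
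$$O\big(\lceil T/m\rceil Q+Tmd\big)=O\big(Q+\sqrt{dQ}\,\bar L\Delta/\epsilon^2\big).$$

*Lower bound.* Use the instance (S8) with the profile of (S9) and $L=\bar L\sqrt{d/Q_S}$. By (P1) and (S9),
$$\mathbb E\|\nabla^2F(x;\xi)\|^2\le\frac{L^2}4(1+\varsigma)^2\le L^2\varsigma^2\le\frac{L^2Q_S}d=\bar L^2.$$
Integrating along segments verifies Assumption 4. Appendix D-D then gives the lower bound
$$c^HT_\epsilon Q_S=c^H\sqrt{dQ_S}\,\frac{\bar L\Delta}{\epsilon^2}.$$
Since $T_\epsilon\ge1$, this is also at least $c^HQ_S$, so it matches both terms of the upper bound. ∎
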